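\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\risk}{risk}

\begin{document}

\title{Benign Overfitting from Non-Random Data:\\
Kernel Interpolation Attains the Minimax Rate in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridgeless regression is an optimal recovery method when the labels are exact. When the labels are noisy and the dimension $d$ is fixed, it is known to be inconsistent for the usual kernels, both for independent and identically distributed (IID) datapoints and for regular grids. We show that, for kernels of Sobolev type and $d\ge2$, this failure is caused by the position of the datapoints. We give explicit equidistributed sets of distinct points on which the minimum-norm interpolant of the noisy labels attains, up to a constant, the minimax risk over all estimators and all choices of points. The kernel is fixed and there is no regularization. The result holds for every smoothness when $d\ge3$. When $d=2$, it holds for the Laplace kernel and for the two-layer ReLU neural tangent kernel, and it holds up to a logarithmic factor for smoother kernels. It extends to the optimal recovery map of any fixed smooth hypothesis space. In contrast, no choice of points makes Laplace interpolation consistent when $d=1$, and no equidistributed choice makes Gaussian interpolation consistent in any dimension.
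\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that an unknown function $f_0$ on a domain $\Omega\subset\R^d$ is observed at distinct points $\xb_1,\ldots,\xb_m$ through
\begin{equation}\label{data}
y_i=f_0(\xb_i)+e_i,\qquad i\in[1:m].
\end{equation}
The learner knows that $f_0$ lies in a reproducing kernel Hilbert space $\Hc$, within distance $\epsilon$ of a hypothesis space $V$. When the errors $e_i$ vanish, the best surrogate for $f_0$ in the worst-case sense is the interpolant closest to $V$ \cite{binev}. Foucart, Liao, Shahrampour, and Wang \cite{FLSW} proposed this Optimal Recovery map as a way to learn from non-random datapoints. They gave it in closed form, observed that it contains kernel ridgeless regression as the case $V=\{0\}$, and left noisy labels for later study.

In the presence of noise, the accepted remedy is to stop interpolating. Optimal Recovery prescribes regularization for bounded errors \cite{MM,FL}, and Statistical Learning has produced a series of theorems stating that ridgeless regression is inconsistent in fixed dimension. These theorems concern datapoints that are IID or form a regular grid. We keep the interpolating map of \cite{FLSW} unchanged and ask what it can achieve on other datapoints. Our contributions are as follows.
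\begin{itemize}
\item For kernels whose space is a Sobolev space $H^s(\Omega)$, we prove that interpolation averages out the noise when the datapoints lie on a family of small circles (Theorem \ref{ThmAmp}). As a result, the interpolant attains the minimax mean squared error $m^{-2s/(2s+d)}$, with the right dependence on $\epsilon$ and on the noise level (Theorem \ref{ThmMain}). There is no loss when $d\ge3$, nor when $d=2$ for the Laplace and neural tangent kernels. Smoother kernels lose at most a logarithm when $d=2$.
\item We show that the interpolant is also stable under arbitrary errors and is consistent for every continuous $f_0$, inside or outside $\Hc$ (Theorem \ref{ThmStable}).
\item We show that some restriction on the dimension and on the kernel is needed (Theorems \ref{ThmOne} and \ref{ThmGauss}). In particular, the Laplace kernel admits consistent choices of datapoints if and only if $d\ge2$.
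\end{itemize}

\subsection{Why non-random datapoints?}
Fitting noise exactly can be harmless when the dimension grows with the sample size \cite{LR,BLLT}, a phenomenon called benign overfitting. In fixed odd dimension, Rakhlin and Zhai \cite{RZ} proved that Laplace interpolation of IID data is inconsistent for every bandwidth. Buchholz \cite{Buch} treated Sobolev kernels of order $d/2<s<3d/4$. Haas, Holzm\"uller, von Luxburg, and Steinwart \cite{Haas} treated neural tangent kernels and dot-product Sobolev kernels of all orders on spheres. Further negative results appear in \cite{LZL,Yang,KSNM}. Beaglehole, Belkin, and Pandit \cite{BBP} proved inconsistency on regular grids of the torus, so merely removing the randomness does not help.

The known positive results in fixed dimension change the estimator. They use local averages with singular weights \cite{DGK,BRT}, or they add to the kernel a narrow spike which depends on $m$ and imitates a ridge \cite{Haas}. Closer in spirit to the present work, \cite{MZFY} shows that a mismatch between training and test distributions can reduce the risk of interpolation in high-dimensional linear regression. To our knowledge, not even consistency was known for interpolation with a fixed Sobolev kernel in fixed dimension.

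\subsection{What the learner chooses.}
The datapoints are selected before any label is seen. Like a ridge parameter, they depend on $m$ and, for the optimal rate, on the ratio of the noise level to $\epsilon$. They become equidistributed in $\Omega$ as their scale shrinks. They are also pairwise distinct, and every label is fitted exactly. Repeating a point and averaging its labels would not be interpolation, and replacing the repetitions by nearby points is not enough in general, as Theorem \ref{ThmOne} shows.

\section{Optimal Recovery with Noisy Labels}

This section fixes the kernels, the recovery map, and the benchmark against which the map is measured.

\subsection{The function space.}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $s>d/2$, and put $\nu:=s-d/2$. We call a real positive definite kernel $K$ on $\Omega$ a {\em Sobolev kernel of order $s$} if it has two properties.
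\begin{enumerate}
\item[(K1)] Its reproducing kernel Hilbert space $\Hc$ is $H^s(\Omega)$, with an equivalent norm.
\item[(K2)] There is a smooth function $\kappa$ on $\R^d\times\R^d$ such that, for $\xb,\xb'\in\Omega$,
\begin{equation}\label{symbol}
K(\xb,\xb')=\int_{\R^d}e^{\ii\langle\xb-\xb',\xi\rangle}\kappa(\xb,\xi)\,d\xi,
\end{equation}
and $|\partial_\xb^{\alpha}\partial_\xi^{\alpha'}\kappa(\xb,\xi)|\le C_{\alpha,\alpha'}(1+|\xi|)^{-2s-|\alpha'|}$ on $\R^d\times\R^d$ for all multi-indices $\alpha,\alpha'$.
\end{enumerate}
Multiplying by a cutoff, we assume that $\kappa$ vanishes for $\xb$ outside a bounded set. We use \eqref{symbol} to extend $K$ to $\R^d\times\R^d$; the extension need not be symmetric. We set
\[
q_K:=1\quad\mbox{if $\nu=1/2$ and the extension is Lipschitz},\qquad q_K:=\lfloor2\nu\rfloor+1\quad\mbox{otherwise}.
\]
In both cases $q_K\ge2\nu$.

The Mat\'ern kernel of smoothness $\nu$ and bandwidth $b$ corresponds to $\kappa=(1+b^2|\xi|^2)^{-s}$ and is a Sobolev kernel, see \cite[Chapter 10]{Wend} for (K1). The Laplace kernel $\exp(-|\xb-\xb'|/b)$ is the case $\nu=1/2$, and it has $q_K=1$. No invariance under translations or rotations is required, which lets us include a neural tangent kernel in Subsection \ref{SecNTK}.

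We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The constant may depend on $\Omega$, $K$, the space $V$ below, and fixed auxiliary parameters such as orders of derivatives. It never depends on the data or on the parameters $m,\epsilon,\sigma,h,r,k$. We abbreviate $L_2(\Omega)$ as $L_2$ and complexify spaces and linear maps when convenient.

We fix a smooth function $\psi:\R^d\to[0,1]$ supported in the open unit ball, with $\psi(0)=1$. If $\delta\le1$ and the points $\zb_i$ are $2\delta$-separated, then
\begin{equation}\label{bump}
\Big\|\sum_ic_i\,\psi\Big(\frac{\cdot-\zb_i}{\delta}\Big)\Big\|_\Hc\lesssim\delta^{-\nu}\Big(\sum_i|c_i|^2\Big)^{1/2}.
\end{equation}
Indeed, the supports are disjoint, so the $H^t(\R^d)$-norm is $\lesssim\delta^{d/2-t}\|c\|_2$ for integers $t\ge0$. The case $t=s$ follows by interpolation.

\subsection{The model set and the recovery map.}
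Let $V$ be a fixed finite-dimensional space of restrictions to $\Omega$ of smooth functions on $\R^d$. The choice $V=\{0\}$ is allowed. As in \cite{binev,FLSW}, the model set is
\[
\Kc:=\{f\in\Hc:\dist(f,V)\le\epsilon\},
\]
the distance being taken in $\Hc$. For $X=\{\xb_1,\ldots,\xb_m\}\subset\Omega$, let $Lf:=(f(\xb_i))_{i\in[1:m]}$. The optimal recovery map $R$ sends $\yb\in\R^m$ to the solution of
\begin{equation}\label{OR}
\underset{f\in\Hc}{\operatorname{minimize}}\ \dist(f,V)\qquad\mbox{subject to } Lf=\yb .
\end{equation}
By \cite[Theorem 2]{FLSW}, it is linear and takes values in $V+\vspan\{K(\cdot,\xb_i)\}$. For $V=\{0\}$ it is kernel ridgeless regression.

We also need interpolation on infinite sets. For $F\subseteq\Omega$, let $\Nc_F$ be the closed subspace of functions in $\Hc$ that vanish on $F$. Let $\Pi_F\phi$ be the minimizer of $\dist(f,V)$ among all $f\in\phi+\Nc_F$, so that $RL=\Pi_X$. Finally, let $h_X:=\sup_{\xb\in\Omega}\min_i|\xb-\xb_i|$ be the fill distance.

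\begin{lemma}\label{LemProj}
Let $h_X$ be small enough and let $X\subseteq F\subseteq\Omega$. Then $\Pi_F$ is well defined and linear, and $\Pi_F\phi$ is the only $f\in\phi+\Nc_F$ with $P_{V^\perp}f\perp\Nc_F$. For every $\phi\in\Hc$ and every $w\perp\Nc_F$,
\begin{equation}\label{proj}
h_X^{-s}\|\phi-\Pi_F\phi\|_{L_2}+\|\phi-\Pi_F\phi\|_\Hc\lesssim\dist(\phi-w,V)+\|P_Vw\|_\Hc .
\end{equation}
\end{lemma}

\begin{proof}
We use the sampling inequality of \cite[Theorem 4.1]{ALT}, which extends \cite{NWW} to all real $s>d/2$: if $h_X$ is small enough, then
\begin{equation}\label{zeros}
\|z\|_{L_2}\lesssim h_X^s\|z\|_\Hc\qquad\mbox{for all }z\in\Nc_X .
\end{equation}
All norms on $V$ are equivalent, so any $z\in\Nc_X$ satisfies
\[
\|P_Vz\|_\Hc\lesssim\|P_Vz\|_{L_2}\lesssim h_X^s\|z\|_\Hc+\|P_{V^\perp}z\|_\Hc .
\]
For small $h_X$, this gives $\|z\|_\Hc\le\mu\|P_{V^\perp}z\|_\Hc$ with $\mu\lesssim1$. Hence the least-squares problem of minimizing $\|P_{V^\perp}(\phi-z)\|_\Hc$ over $z\in\Nc_F$ has a unique solution $z=\phi-\Pi_F\phi$. It is linear in $\phi$ and is characterized by the stated orthogonality. Using this orthogonality and then $\langle w,z\rangle=0$, we get
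\[
\mu^{-2}\|z\|_\Hc^2\le\|P_{V^\perp}z\|_\Hc^2=\langle P_{V^\perp}\phi,z\rangle=\langle P_{V^\perp}(\phi-w),z\rangle-\langle P_Vw,z\rangle .
\]
The Cauchy--Schwarz inequality and \eqref{zeros} give \eqref{proj}.
\end{proof}

\subsection{Worst-case risk.}
The errors $e_i$ are assumed to be centered and uncorrelated, with variance $\sigma^2$. The worst-case risk of a map $\Delta:\R^m\to L_2$ is
\[
\risk(X,\Delta):=\sup_{f\in\Kc}\mathbb{E}\,\|f-\Delta(Lf+\eb)\|_{L_2}^2 .
\]
It controls the excess test error under any test distribution with a bounded density. Write $R\yb=\sum_iy_i\Lambda_i$, where the $\Lambda_i$ are the cardinal functions. Then
\begin{equation}\label{split}
\risk(X,R)=\sup_{f\in\Kc}\|f-RLf\|_{L_2}^2+\sigma^2\amp(X),\qquad\amp(X):=\sum_{i=1}^m\|\Lambda_i\|_{L_2}^2 .
\end{equation}
The first term is the squared worst-case error for exact labels. By Lemma \ref{LemProj} with $w=0$, it is $\lesssim\epsilon^2h_X^{2s}$. The difficulty lies in the {\em noise amplification} $\amp(X)$, a deterministic quantity which must tend to zero for $R$ to be consistent.

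The benchmark is expressed through
\[
h_\star:=\max\bigg\{m^{-1/d},\Big(\frac{\sigma^2}{\epsilon^2m}\Big)^{1/(2s+d)}\bigg\},\qquad\mbox{so that}\quad
\epsilon^2h_\star^{2s}\asymp\epsilon^2m^{-\frac{2s}{d}}+\epsilon^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}{m}\Big)^{\frac{2s}{2s+d}} .
\]
The following lower bound is not new. The rate is classical \cite{Stone}, and the dependence on $\sigma$ for arbitrary datapoints in a cube is in \cite[Theorem 1.3]{DNPPS}. We include the standard argument for our setting.

\begin{theorem}\label{ThmLower}
If the errors are independent and Gaussian and $\sigma^2\le\epsilon^2m$, then $\risk(X,\Delta)\gtrsim\epsilon^2h_\star^{2s}$ for every set $X$ of $m$ points and every measurable map $\Delta$.
\end{theorem}

\begin{proof}
Let $h=ch_\star$ and $\tau=c\,\epsilon h^s$, where $c>0$ is a small constant. Choose $N\asymp h^{-d}$ disjoint balls $B(\zb_a,h)\subset\Omega$, and let $f=\tau\sum_a\pm\psi((\cdot-\zb_a)/h)$ with independent uniform signs. By \eqref{bump}, $f\in\Kc$.

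At least half of the balls contain at most $2m/N$ datapoints. If $h_\star=m^{-1/d}$, then $2m/N<1$ and these balls contain none. Otherwise, $2\tau^2m/N\le\sigma^2$. In both cases, changing the sign attached to such a ball moves the mean of $\yb$ by at most $2\sigma$. The expected posterior variance of this sign is therefore bounded below by an absolute constant. The average risk is thus $\gtrsim N\tau^2h^d\asymp\epsilon^2h_\star^{2s}$.
\end{proof}

\section{Minimax Rates by Exact Interpolation}

Throughout this section, $d\ge2$.

\subsection{Choosing the datapoints.}
Fix a constant $C_0$. Let $0<r\le h$, and let $k\ge8\lceil s\rceil$ be a real number. We call $X$ an {\em $(h,r,k)$-design} if it lies on circles $\Cc_1,\ldots,\Cc_N$ of radius $r$, with centers $\zb_1,\ldots,\zb_N$ and in arbitrary planes, such that:
\begin{enumerate}
\item[(D1)] the open balls $B(\zb_a,3h)$ are disjoint and contained in $\Omega$, and each point of $\Omega$ is within $C_0h$ of some $\zb_a$;
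\item[(D2)] on each circle, the angle between consecutive datapoints lies in $[\pi/k,4\pi/k]$.
\end{enumerate}
Such a design has
\begin{equation}\label{count}
N\asymp h^{-d},\qquad m\asymp Nk,\qquad h_X\lesssim h .
\end{equation}
For an explicit example, take as centers all $\zb\in6h\Z^d$ with $B(\zb,3h)\subset\Omega$. By the interior cone condition, (D1) holds for small $h$, with $C_0$ depending only on $\Omega$. Given $m\ge8\lceil s\rceil N$, set $k=m/N$ and put $\lfloor k\rfloor$ or $\lceil k\rceil$ equispaced points on each circle, $m$ in total. We call this the {\em lattice design}. Its empirical measure tends weakly to the uniform measure on $\Omega$ as $h\to0$.

Here is the heuristic behind this choice. The spacing along a circle is about $\delta=r/k$. At distance $t$ from the circle, with $\delta\le t\le r$, the interpolant should average about $t/\delta$ labels and so have variance about $\sigma^2\delta/t$. In the $d-1$ transverse directions, $1/t$ is integrable near zero when $d\ge3$, and its integral diverges logarithmically when $d=2$. The proof makes this precise in two steps, from the labels to the circles and from the circles to the domain.

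\subsection{From the labels to the circles.}
Parametrize $\Cc_a$ by its angle $\theta$. For $u\in\Hc$, let $g^{(a)}(u)\in\ell_2(\Z)$ be the sequence of Fourier coefficients of $u|_{\Cc_a}$ with respect to $d\theta/2\pi$.

\begin{lemma}\label{LemCircle}
For an $(h,r,k)$-design with $h$ small enough, every $\yb$ satisfies
\[
\sum_{a=1}^N\|g^{(a)}(R\yb)\|_2^2\lesssim\frac{\|\yb\|_2^2}{k}.
\]
\end{lemma}

\begin{proof}
Let $u=R\yb$ and $\delta=r/k$. The datapoints are $2\delta$-separated, so $\phi=\sum_iy_i\psi((\cdot-\xb_i)/\delta)$ interpolates $\yb$ and $u=\Pi_X\phi$. By \eqref{bump} and \eqref{proj}, $\|u\|_\Hc\lesssim\delta^{-\nu}\|\yb\|_2$. Extend $u$ to $H^s(\R^d)$ with a comparable norm.

Put $D=\lceil s\rceil-1\ge1$. Let $I_i$ index the $2D+1$ consecutive datapoints on a circle that start at $\xb_i$. They span an arc of angle at most $8\pi D/k\le\pi$, which lies in the ball $B_i$ of center $\xb_i$ and radius $8\pi D\delta$. By the Bramble--Hilbert lemma of real order \cite{DS}, the Sobolev embedding, and scaling, there is a polynomial $p$ of degree at most $D$ with
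\[
\sup_{B_i}|u-p|\lesssim\delta^{\nu}|u|_{H^s(B_i)},
\]
where $|\cdot|_{H^s}$ is the Sobolev--Slobodeckij seminorm. On the circle, $p$ is a trigonometric polynomial of degree at most $D$, so
\[
p(\theta)=\sum_{l\in I_i}p(\theta_l)\prod_{l'\in I_i\setminus\{l\}}\frac{\sin((\theta-\theta_{l'})/2)}{\sin((\theta_l-\theta_{l'})/2)} .
\]
By (D2), these ratios are bounded on the arc. Hence, between $\xb_i$ and the next datapoint,
\[
|u|^2\lesssim\sum_{l\in I_i}|y_l|^2+\delta^{2\nu}|u|_{H^s(B_i)}^2 .
\]
We integrate over this gap, whose angle is at most $4\pi/k$, and sum over $i$. The balls $B_i$ have bounded overlap, so $\sum_i|u|^2_{H^s(B_i)}\lesssim\|u\|_\Hc^2\lesssim\delta^{-2\nu}\|\yb\|_2^2$. Parseval's identity concludes the proof.
\end{proof}

\subsection{From the circles to the domain.}
The norm of $R\yb$ in $\Hc$ is very large for noisy $\yb$, so \eqref{proj} with $w=0$ is too weak. The next lemma extends the values on one circle to a localized function $\phi$ that is small in $L_2$. It also provides a function $w$, admissible in \eqref{proj}, which carries all the roughness of $\phi$. We write $\jb{j}:=1+|j|$. The proof is in the appendix.

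\begin{lemma}\label{LemExt}
Fix an integer $q\ge q_K$. Let $\Cc$ be a circle of center $\zb$ and radius $r\le h\le1$ with $B(\zb,3h)\subset\Omega$, and put $\gamma:=(h/r)^{q-1}$. Let $u\in\Hc$ have Fourier coefficients $g=(g_j)$ on $\Cc$, and put $S(g)^2:=\sum_j\jb{j}^{-2}|g_j|^2$. There are $\phi,w\in\Hc$, which depend only on $g$ and linearly so, with the following properties.
\begin{enumerate}
\item[(a)] The function $\phi$ is supported in $B(\zb,3h)$, it equals $u$ on $\Cc$, and
\[
\|\phi\|_{L_2}^2\lesssim r^d\sum_{j\in\Z}\jb{j}^{1-d}|g_j|^2+\gamma^2h^dS(g)^2 .
\]
\item[(b)] The function $w$ is orthogonal to $\Nc_\Cc$, and $\|P_Vw\|_\Hc\lesssim h^{q-2\nu}S(g)$.
\item[(c)] One has $\|\phi-w\|_\Hc\lesssim\gamma h^{-\nu}S(g)$. Moreover, $\phi-w$ extends to a smooth function $\zeta$ on $\R^d$ such that, for every $\alpha$,
\[
|\partial^\alpha\zeta(\xb)|\lesssim\gamma\,S(g)\,h^{-|\alpha|}\big(1+|\xb-\zb|/h\big)^{2\nu-q-|\alpha|}.
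\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{ThmAmp}
Let $K$ be a Sobolev kernel and $d\ge2$. Every $(h,r,k)$-design $X$ with $h$ small enough satisfies
\begin{equation}\label{ampbound}
\amp(X)\lesssim\frac1k\bigg[\Big(\frac hr\Big)^{2q_K-2}+\Big(\frac rh\Big)^d\sum_{1\le j\le k}j^{1-d}\bigg].
\end{equation}
\end{theorem}

\begin{proof}
Let $T$ be the map $\yb\mapsto(g^{(a)}(R\yb))_{a\in[1:N]}$, with values in $\ell_2([1:N]\times\Z)$. Lemma \ref{LemCircle} says that $\|T\|^2\lesssim1/k$. The squared norms of its rows, $t_{a,j}:=\sum_i|g^{(a)}_j(\Lambda_i)|^2$, therefore satisfy
\begin{equation}\label{rows}
t_{a,j}\le\|T\|^2\lesssim\frac1k,\qquad\sum_{a,j}t_{a,j}\le m\|T\|^2\lesssim N .
\end{equation}

Let $F$ be the union of the circles and let $u=R\yb$. Apply Lemma \ref{LemExt} with $q=q_K$ on each circle, to obtain functions $\phi_a$ and $w_a$. The sum $\sum_a\phi_a$ equals $u$ on $F$. Moreover, $P_{V^\perp}u$ is orthogonal to $\Nc_X$, which contains $\Nc_F$. Lemma \ref{LemProj} then gives $u=\Pi_F\sum_a\phi_a$, that is,
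\begin{equation}\label{decomp}
u=\sum_a\phi_a+\sum_aE_ag^{(a)}(u),\qquad\mbox{where }E_ag^{(a)}(u):=\Pi_F\phi_a-\phi_a .
\end{equation}
We bound the contributions of the two sums to $\amp(X)$ separately.

The $\phi_a$ have disjoint supports. By Lemma \ref{LemExt}(a), the first sum contributes at most a constant times
\[
r^d\sum_{a,j}\jb{j}^{1-d}t_{a,j}+\gamma^2h^d\sum_{a,j}\jb{j}^{-2}t_{a,j}
\lesssim Nr^d\Big(\frac1k\sum_{1\le j\le k}j^{1-d}+k^{1-d}\Big)+\frac{\gamma^2Nh^d}{k}.
\]
Here we used the second bound of \eqref{rows} for the terms $|j|>k$ of the first series, and the first bound for all other terms. Since $k^{1-d}\le1/k$ and $Nh^d\lesssim1$, this is within the right-hand side of \eqref{ampbound}.

For the second sum, note that $w_a\perp\Nc_F$. By \eqref{proj} and Lemma \ref{LemExt}(b),(c), and since $q\ge2\nu$,
\[
\|E_ag\|_{L_2}\lesssim h^s\gamma h^{-\nu}S(g)=\gamma h^{d/2}S(g).
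\]
Every finitely supported sequence $g$ comes from a function in $\Hc$. Thus $E_a$ extends to $\ell_2(\Z)$, and its squared Hilbert--Schmidt norm is $\lesssim\gamma^2h^d\sum_j\jb{j}^{-2}\lesssim\gamma^2h^d$. The row operator $E=[E_1,\ldots,E_N]$ then has $\|E\|_{\rm HS}^2\lesssim\gamma^2Nh^d\lesssim\gamma^2$. The second sum in \eqref{decomp} is $ET\yb$, so it contributes
\[
\|ET\|_{\rm HS}^2\le\|E\|_{\rm HS}^2\|T\|^2\lesssim\frac{\gamma^2}{k}.
\]
This completes the proof of \eqref{ampbound}.
\end{proof}

\subsection{Minimax optimality.}
The scale $h$ now plays the role of a regularization parameter. Tuning it gives our main result.

\begin{theorem}\label{ThmMain}
Let $K$ be a Sobolev kernel of order $s$. Suppose that $d\ge3$, or that $d=2$ and $q_K=1$. For all large enough $m$ and all $\epsilon>0$, $\sigma\ge0$ with $\sigma^2\le\epsilon^2m$, there is a lattice design $X$ of $m$ distinct points on which the interpolating map \eqref{OR} satisfies
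\begin{equation}\label{main}
\risk(X,R)\lesssim\epsilon^2m^{-\frac{2s}{d}}+\epsilon^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}{m}\Big)^{\frac{2s}{2s+d}} .
\end{equation}
For independent Gaussian errors, it follows that
\[
\risk(X,R)\lesssim\inf_{|X'|=m}\ \inf_{\Delta}\ \risk(X',\Delta).
\]
If $d=2$ and $q_K>1$, both bounds hold with an extra factor $(\log m)^{1-1/q_K}$.
\end{theorem}

\begin{proof}
Let $h_0$ be such that the lattice centers satisfy (D1) and Theorem \ref{ThmAmp} applies for all $h\le h_0$. Take $h=\max\{C_1m^{-1/d},h_0h_\star\}$. The constant $C_1$ is chosen so that $k=m/N\asymp mh^d$ is at least $8\lceil s\rceil$. Since $h_\star\le1$, we have $h\le h_0$ for large $m$, and $h\asymp h_\star$.

If $d\ge3$, take $r=h$. The series in \eqref{ampbound} converges, so $\amp(X)\lesssim1/k$. If $d=2$, take $r=h(\log k)^{-1/(2q_K)}$. Both terms in the bracket are then $\lesssim(\log k)^{1-1/q_K}$, which equals one when $q_K=1$.

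Apart from this logarithmic factor, \eqref{split} and \eqref{count} give
\[
\risk(X,R)\lesssim\epsilon^2h^{2s}+\frac{\sigma^2}{mh^d}\lesssim\epsilon^2h_\star^{2s}.
\]
This is \eqref{main}. The comparison with all other methods follows from Theorem \ref{ThmLower}.
\end{proof}

\subsection{Arbitrary errors and misspecified models.}
The next bound involves no randomness at all. It also lets us remove the assumption $f_0\in\Hc$.

\begin{theorem}\label{ThmStable}
Let $K$ be a Sobolev kernel and $d\ge2$. For every $(h,h,k)$-design with $h$ small enough,
\begin{equation}\label{stable}
\|R\eb\|_{L_2}\lesssim\frac{\|\eb\|_2}{\sqrt m}\qquad\mbox{for all }\eb\in\R^m .
\end{equation}
Consequently, for every continuous function $f_0$ on $\overline\Omega$, the data \eqref{data} satisfy
\begin{equation}\label{missp}
\mathbb{E}\,\|f_0-R\yb\|_{L_2}^2\lesssim\inf_{f\in\Hc}\big(\|f_0-f\|_\infty+h^s\|f\|_\Hc\big)^2+\frac{\sigma^2}{k}\sum_{1\le j\le k}j^{1-d}.
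\end{equation}
\end{theorem}

\begin{proof}
Let $u=R\eb$. Apply Lemma \ref{LemExt} on each circle, this time with an integer $q>2s$. Then $q-2\nu>d$, and $\gamma=1$ because $r=h$. Put $S_a=S(g^{(a)}(u))$ and $G^2=\sum_a\|g^{(a)}(u)\|_2^2$, so that $\sum_aS_a^2\le G^2$. Let $\phi=\sum_a\phi_a$ and $w=\sum_aw_a$. Parts (a) and (b) give
\[
\|\phi\|_{L_2}\lesssim h^{d/2}G,\qquad\|P_Vw\|_\Hc\lesssim h^d\sqrt N\,G\lesssim G .
\]
The functions $\omega_a(\xb)=(1+|\xb-\zb_a|/h)^{2\nu-q}$ satisfy $\sum_a\omega_a\lesssim1$ and $\int\omega_a\lesssim h^d$. Part (c) and the Cauchy--Schwarz inequality give
\[
\int_{\R^d}\Big|\sum_a\partial^\alpha\zeta_a\Big|^2\lesssim h^{-2|\alpha|}\int_{\R^d}\sum_aS_a^2\,\omega_a\lesssim h^{d-2|\alpha|}G^2 .
\]
Interpolating between integer orders, we get $\|\phi-w\|_\Hc\lesssim h^{-\nu}G$. As before, $u=\Pi_F\phi$, so \eqref{proj} yields $\|u\|_{L_2}\lesssim h^{d/2}G$. Lemma \ref{LemCircle} and \eqref{count} now give \eqref{stable}.

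For \eqref{missp}, write $f_0-RLf_0=(f_0-f)+(f-RLf)+RL(f-f_0)$. Bound the second term by \eqref{proj}, the third by \eqref{stable}, and the variance by Theorem \ref{ThmAmp}.
\end{proof}

The right-hand side of \eqref{missp} tends to zero whenever $h\to0$ and $k\to\infty$. So consistency holds for all continuous targets and all Sobolev kernels when $d\ge2$, and it needs no knowledge of $\epsilon$ or $\sigma$. If $f_0$ is the restriction of a H\"older function of order $t<s$, smoothing at scale $h$ shows that the infimum is $O(h^{2t})$. For $d\ge3$, the choice $h\asymp m^{-1/(2t+d)}$ then gives the optimal H\"older rate $m^{-2t/(2t+d)}$ with the same kernel.

\section{Relation to Supervised Learning}

\subsection{Neural tangent kernels.}\label{SecNTK}
An infinitely wide network, trained by gradient flow from zero output to zero square loss, performs ridgeless regression with its neural tangent kernel \cite{JGH}. For a two-layer ReLU network with first-layer biases, this kernel is
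\[
K(\xb,\xb')=\frac{|\tilde\xb|\,|\tilde\xb'|}{\pi}\big(2(\pi-\theta)\cos\theta+\sin\theta\big),
\]
where $\tilde\xb=(\xb,1)$ and $\theta\in[0,\pi)$ is the angle between $\tilde\xb$ and $\tilde\xb'$. Let us check that it is a Sobolev kernel of order $s=(d+1)/2$ with $q_K=1$.

On the sphere $\mathbb{S}^d$, the factor depending on $\theta$ has eigenvalues $\asymp(1+l)^{-d-1}$ at even degrees $l$ and at degree one, and zero at the other degrees \cite[Proposition 5]{BM}. Its space thus lies in $H^s(\mathbb{S}^d)$ and contains all even functions of $H^s(\mathbb{S}^d)$. The map $\xb\mapsto\tilde\xb/|\tilde\xb|$ sends $\overline\Omega$ diffeomorphically into an open hemisphere, where evenness is no restriction. As the weight $|\tilde\xb|$ is smooth and positive, (K1) follows.

Next, $K=K_1+K_2\theta$, where $K_1$, $K_2$, and $\theta^2$ are smooth, and $\theta\asymp|\xb-\xb'|$ on bounded sets. In the variables $\xb$ and $\mathbf{t}=\xb-\xb'$, we therefore have $|\partial_\xb^\alpha\partial_{\mathbf t}^{\alpha'}\theta|\lesssim|\mathbf t|^{1-|\alpha'|}$ on bounded sets. After a smooth cutoff in both variables, $K$ is Lipschitz and has the form $\sum_{l\ge0}2^{-l}\Psi_l(\xb,2^l\mathbf t)$, with $(\Psi_l)$ bounded in $C_c^\infty$. Its Fourier transform in $\mathbf t$ is $\sum_l2^{-l(d+1)}\widehat\Psi_l(\xb,2^{-l}\xi)$, which obeys the bounds in (K2).

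By Theorem \ref{ThmMain}, such a network fits the noisy labels of a suitable lattice design exactly and attains the minimax rate $m^{-(d+1)/(2d+1)}$, for every $d\ge2$.

\subsection{Grids and IID samples.}
Our designs can be very close to those for which inconsistency is known. Divide $\Omega=(0,1)^d$, $d\ge2$, into cubes of side $6h$, and suppose that each cube contains between $k/2$ and $2k$ points of a given set. Before collecting the labels, move these points to equispaced positions on a circle of radius $h$ at the center of the cube. The result is an $(h,h,k)$-design. For a regular grid, consistency therefore follows from displacements of size $O((k/m)^{1/d})$, with $k\to\infty$ arbitrarily slowly. For a uniform IID sample, Chernoff's bound shows that displacements of size $O((\log m/m)^{1/d})$ suffice with high probability.

\subsection{Univariate data.}
On an interval there is no room for circles, and the answer depends on the smoothness.

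\begin{theorem}\label{ThmOne}
Let $\Omega=(0,1)$, let $V=\{0\}$, and let $K$ be a Mat\'ern kernel of smoothness $\nu$.
\begin{enumerate}
\item[(i)] If $\nu\in\{1/2,3/2,5/2,\ldots\}$, then $\amp(X)\gtrsim1$ for every nonempty finite set $X$.
\item[(ii)] If $\nu<1/2$, then for all large $m$ and $\sigma^2\le\epsilon^2m$, some set of $m$ distinct points satisfies \eqref{main}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $s$ is an integer. On each component $I$ of $\Omega\setminus X$, the cardinal functions solve $(b^{-2}-\partial^2)^su=0$. Rescaling $I$ to $[0,1]$ gives the equation $(\lambda^2-\partial^2)^su=0$ with $\lambda\in[0,1/b]$. Its solutions depend continuously on $\lambda$ and on their $2s$ initial values. By compactness, $\int_I|u|^2\gtrsim|I|\sup_I|u|^2$. Each $I$ has an endpoint $\xb_i$ in $X$, where $\Lambda_i$ equals one. Hence $\amp(X)\gtrsim\sum_I|I|=1$.

(ii) Write $K(x,x')=K_0(x-x')$. The Fourier representation shows that $K_0$ is H\"older of order $2\nu$ and smooth away from zero, and that $\eta(t):=K_0(0)-K_0(t)\asymp t^{2\nu}$ for small $t>0$. Let us add a point $x_1+t$ to a set $X$. The function
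\[
D_t:=\frac{K(\cdot,x_1+t)-K(\cdot,x_1)}{\eta(t)}
\]
is bounded uniformly in $t$, equals $-1$ at $x_1$, and equals $1$ at $x_1+t$. As $t\to0$, it tends to zero at each $x\ne x_1$, because $2\nu<1$. Hence $D_t-\sum_iD_t(x_i)\Lambda_i$ tends to $\Lambda_1$ in $L_2$, and its value at $x_1+t$ tends to $2$.

Dividing by this value gives the cardinal function $\Lambda_{\rm new}$ of the new point, so $\Lambda_{\rm new}\to\Lambda_1/2$. The other cardinal functions become $\Lambda_i-\Lambda_i(x_1+t)\Lambda_{\rm new}$. Thus, up to an arbitrarily small error in $L_2$, the function $\Lambda_1$ is split into two halves and the others are unchanged.

Start with $N\le m$ equispaced points, where $N\asymp1/h_\star$ is large enough for Lemma \ref{LemProj}. Applying \eqref{proj} to a bump of width $\asymp1/N$ gives $\|\Lambda_i\|_{L_2}^2\lesssim1/N$, so the amplification is $\lesssim1$. Now split points in rounds, each point once per round, until there are $m$ of them. Up to arbitrarily small errors, a complete round halves the amplification and an incomplete round does not increase it. We end with $\amp(X)\lesssim N/m$ and $h_X\lesssim1/N$, and \eqref{split} gives \eqref{main}.
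\end{proof}

\subsection{Gaussian kernel and Taylor features.}
The test-error experiments of \cite{FLSW} use the Gaussian kernel $\exp(-|\xb-\xb'|^2/2b^2)$ together with Taylor features, which are the monomials multiplied by $\exp(-|\xb|^2/2b^2)$. This kernel is not a Sobolev kernel, and it behaves differently. The proof below uses a Nikolskii inequality for translation-invariant spaces, an idea found in \cite{BE}.

\begin{theorem}\label{ThmGauss}
Let $K$ be a fixed Gaussian kernel and $d\ge1$. Let $V$ be $\{0\}$ or the span of all Taylor features up to some degree, with $V\cap\ker L=\{0\}$. Then
\[
\amp(X)\ge\frac cm\sum_{i=1}^m\dist(\xb_i,\partial\Omega)^d,
\]
where $c>0$ depends only on $\Omega$ and $b$. In particular, if $\sigma>0$, then $R$ is inconsistent along every equidistributed sequence of designs.
\end{theorem}

\begin{proof}
The functions $u_i(\xb):=\exp(|\xb|^2/2b^2)\Lambda_i(\xb)$ lie in the space $W$ spanned by the exponentials $\exp(\langle\xb_l,\xb\rangle/b^2)$ and the monomials associated with $V$. This space is invariant under translations, and $\dim W\le m+\dim V\le2m$.

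Let $B$ be the ball of center $0$ and radius $\dist(\xb_i,\partial\Omega)/2$, and let $(p_l)$ be an orthonormal basis of $W$ in $L_2(B)$. By averaging, some $\mathbf t\in B$ satisfies $\sum_lp_l(\mathbf t)^2\le2m/|B|$. Hence $|u(\mathbf t)|^2\le(2m/|B|)\|u\|_{L_2(B)}^2$ for all $u\in W$. We take $u=u_i(\xb_i-\mathbf t+\cdot)$ and note that $\xb_i-\mathbf t+B\subset\Omega$. This gives
\[
1\le u_i(\xb_i)^2\le\frac{2m}{|B|}\,\sup_{\xb\in\Omega}e^{|\xb|^2/b^2}\,\|\Lambda_i\|_{L_2}^2 .
\]
It remains to sum over $i$.
\end{proof}

\section{Conclusion}
The optimal recovery map for exact labels also attains the minimax rate for noisy labels, provided that the datapoints are suitably placed. For Sobolev kernels in dimension at least two, the inconsistency of ridgeless regression is thus a property of IID samples and regular grids which other equidistributed datapoints do not share. The following questions remain open:
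\begin{enumerate}
\item[(i)] whether a logarithmic loss is necessary when $d=2$ and $\nu>1/2$;
\item[(ii)] whether Theorem \ref{ThmOne}(i) holds for every real $\nu\ge1/2$;
\item[(iii)] which rates are possible along one infinite sequence of datapoints, since our designs change with $m$;
\item[(iv)] how to describe geometrically all the sets with small noise amplification.
\end{enumerate}

\section*{Appendix}

We prove Lemma \ref{LemExt}. The function $w$ will be the potential of a charge on the circle that matches the high Fourier modes of $u$, and $\phi$ will be obtained by correcting the low modes and cutting off.

After a rigid motion, which changes the constants in (K2) by bounded factors only, we have $\zb=0$ and $\Cc=\{r(\cos\theta,\sin\theta,0,\ldots,0)\}$. Let $\beta_j$ be the measure $e^{\ii j\theta}d\theta/2\pi$ on $\Cc$, so that $g_j=\int u\,d\overline{\beta_j}$. For a measure $\beta$ on $\Cc$, put $\hat\beta(\xi):=\int e^{-\ii\langle\xb,\xi\rangle}d\beta(\xb)$ and
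\[
K\beta(\xb):=\int K(\xb,\xb')\,d\beta(\xb')=\int e^{\ii\langle\xb,\xi\rangle}\kappa(\xb,\xi)\hat\beta(\xi)\,d\xi,\qquad
\|\beta\|_{-t}^2:=\int(1+|\xi|^2)^{-t}|\hat\beta(\xi)|^2d\xi .
\]
Since $\langle f,K\beta\rangle=\int f\,d\overline\beta$ for $f\in\Hc$, (K1) and duality give
\begin{equation}\label{F1}
\|K\beta\|_\Hc\asymp\|\beta\|_{-s}.
\end{equation}

We use two standard consequences of (K2). First, a pseudodifferential operator of order $-2s$ maps $H^t(\R^d)$ into $H^{t+2s}(\R^d)$, with norm controlled by finitely many of the constants $C_{\alpha,\alpha'}$ \cite[Theorem 18.1.13]{Hor}. Thus
\begin{equation}\label{F2}
\|K\beta\|_{H^s(\R^d)}\lesssim\|\beta\|_{-s},\qquad\|K\beta\|_{L_2(\R^d)}\lesssim\|\beta\|_{-2s}.
\end{equation}
Second, $K$ is smooth off the diagonal, and
\begin{equation}\label{F3}
|\partial_\xb^\alpha\partial_{\xb'}^{\alpha'}K(\xb,\xb')|\lesssim|\xb-\xb'|^{2\nu-|\alpha|-|\alpha'|}\qquad\mbox{if }|\alpha|+|\alpha'|\ge q_K .
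\end{equation}
For $|\alpha|+|\alpha'|>2\nu$, this follows from \cite[Chapter VI, \S4, Proposition 1]{Stein}. The only other case is $|\alpha|+|\alpha'|=2\nu=1$, where it is the Lipschitz assumption.

Below, $M$ denotes an arbitrarily large integer on which the constants may depend, and $\mathcal J:=\{j\in\Z:|j|\ge q\}$.

\begin{proof}[Proof of Lemma \ref{LemExt}]
{\em Step 1: norms of the modes.} Let $(\rho,\vartheta)$ be the polar coordinates of $(\xi_1,\xi_2)$. Then $\hat\beta_j(\xi)=(-\ii)^je^{\ii j\vartheta}J_j(r\rho)$, where the Bessel function satisfies $|J_j(v)|\le\min\{1,(v/2)^{|j|}\}$. In particular, the $\beta_j$ are orthogonal for each norm $\|\cdot\|_{-t}$, $t>d/2$. We claim that
\begin{equation}\label{modes}
\|\beta_j\|_{-t}^2\asymp r^{2t-d}\,|j|^{-(2t-d+1)}\qquad\mbox{for }|j|>t-d/2 .
\end{equation}
We may assume $j>0$. Put $p=2t-d+1$. Integrating out $\xi_3,\ldots,\xi_d$ and rescaling gives
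\[
\|\beta_j\|_{-t}^2=c\,r^{2t-d}\int_0^\infty(r^2+v^2)^{-(p+1)/2}J_j(v)^2\,v\,dv .
\]
The Weber--Schafheitlin formula \cite[\S13.41]{Watson} states that, for $2j+1>p>0$,
\[
\int_0^\infty v^{-p}J_j(v)^2dv=\frac{\Gamma(p)\,\Gamma(j+\frac{1-p}{2})}{2^p\,\Gamma(\frac{1+p}{2})^2\,\Gamma(j+\frac{1+p}{2})}\asymp j^{-p}.
\]
This gives the upper bound in \eqref{modes}. For the lower bound, we keep only $v\ge1$, where $r^2+v^2\le2v^2$. The part $v<1$ of the last integral is $O(4^{-j})$, which is negligible for large $j$. For each of the finitely many other $j$, the part $v\ge1$ is a positive constant. This proves \eqref{modes}.

For $j\in\mathcal J$, put $\lambda_j:=\|\beta_j\|_{-s}^2$ and $w_j:=K\beta_j/\lambda_j$. Taking $t=s$ and $t=2s$ in \eqref{modes} gives
\begin{equation}\label{lambda}
\lambda_j\asymp r^{2\nu}\jb{j}^{-2\nu-1},\qquad\mbox{and}\qquad
\frac{\|\beta_j\|_{-2s}^2}{\lambda_j^2}\asymp r^d\jb{j}^{1-d}\quad\mbox{if also }|j|>2\nu+d/2 .
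\end{equation}

{\em Step 2: interaction between modes.} Let $U_\tau$ be the rotation by the angle $\tau$ in the first two coordinates. The kernel $K(U_\tau\xb,U_\tau\xb')$ has the form \eqref{symbol} with symbol $\kappa(U_\tau\xb,U_\tau\xi)$. Its $M$th derivative $K^{(M)}$ at $\tau=0$ therefore has symbol
\[
(x_1\partial_{x_2}-x_2\partial_{x_1}+\xi_1\partial_{\xi_2}-\xi_2\partial_{\xi_1})^M\kappa .
\]
This symbol again obeys the bounds in (K2), because $\kappa$ has bounded support in $\xb$. So \eqref{F2} holds for $K^{(M)}$. Rotating the kernel multiplies $\int K\beta_j\,d\overline{\beta_l}$ by $e^{\ii(l-j)\tau}$. Differentiating, we obtain
\begin{equation}\label{rot}
|l-j|^M\Big|\int K\beta_j\,d\overline{\beta_l}\Big|=\Big|\int K^{(M)}\beta_j\,d\overline{\beta_l}\Big| .
\end{equation}
For $j,l\in\mathcal J$, the right-hand side is $\lesssim\sqrt{\lambda_j\lambda_l}$ by \eqref{F2}. Hence the matrix $A$ below satisfies
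\begin{equation}\label{Adecay}
A_{l,j}:=\frac{\langle K\beta_j,K\beta_l\rangle}{\sqrt{\lambda_j\lambda_l}},\qquad|A_{l,j}|\lesssim\jb{l-j}^{-M},\qquad j,l\in\mathcal J .
\end{equation}
Next, if $|j|>2\nu$, then for every $M\ge0$,
\[
\|K^{(M)}\beta_j\|_\infty\lesssim\int|\xi|^{-2\nu-d}\min\big\{1,(r|\xi|)^{\lfloor2\nu\rfloor+1}\big\}\,d\xi\lesssim r^{2\nu}.
\]
The only other possibility in $\mathcal J$ is $|j|=2\nu=1$ with $K$ Lipschitz. Then $\|K\beta_j\|_\infty\lesssim r=r^{2\nu}$, because $\beta_j$ has total mass zero. Combining these bounds with \eqref{lambda} and \eqref{rot}, we get, for $j\in\mathcal J$ and $|l|<q$,
\begin{equation}\label{low}
\|w_j\|_\infty\lesssim\jb{j}^{2\nu+1},\qquad\Big|\int w_j\,d\overline{\beta_l}\Big|\lesssim\jb{j}^{-M}.
\end{equation}

{\em Step 3: action on smooth functions.} Suppose that $f$ is smooth on the closed ball of center $0$ and radius $r$, with $|\partial^{\alpha'}f|\lesssim Br^{q-|\alpha'|}$ there for all $|\alpha'|\ge q$. Then
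\begin{equation}\label{taylor}
\Big|\int f\,d\beta_j\Big|\lesssim Br^q\jb{j}^{-M},\qquad j\in\mathcal J .
\end{equation}
Indeed, $\beta_j$ annihilates polynomials of degree less than $q$, so we may subtract from $f$ its Taylor polynomial of degree $q-1$ at $0$. The derivative bound then holds for all $\alpha'$. Every derivative of $f|_\Cc$ with respect to $\theta$ is thus $\lesssim Br^q$, and \eqref{taylor} follows by integration by parts.

We apply \eqref{taylor} twice. First take $f=v$, for $v$ in an orthonormal basis of $V$, and $B=1$. Since $\langle v,w_j\rangle=\lambda_j^{-1}\int v\,d\beta_{-j}$ and $r^{q-2\nu}\le h^{q-2\nu}$, we get
\begin{equation}\label{PV}
\|P_Vw_j\|_\Hc\lesssim h^{q-2\nu}\jb{j}^{-M}.
\end{equation}
Next fix $\xb$ with $|\xb|\ge2h$ and take $f=\partial_\xb^\alpha K(\xb,\cdot)$. By \eqref{F3} and $r\le|\xb|/2$, we may use $B=|\xb|^{2\nu-q-|\alpha|}$. This gives
\begin{equation}\label{far}
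|\partial^\alpha w_j(\xb)|\lesssim\jb{j}^{-M}h^{-|\alpha|}(|\xb|/h)^{2\nu-q-|\alpha|},\qquad|\xb|\ge2h .
\end{equation}

{\em Step 4: construction of $w$.} By \eqref{F1} and the orthogonality in Step 1, the functions $K\beta_j/\sqrt{\lambda_j}$, $j\in\mathcal J$, form a Riesz sequence in $\Hc$ with uniform bounds. Their Gramian is $A$, so $\|A\|+\|A^{-1}\|\lesssim1$. Let $w$ be the orthogonal projection of $u$ onto their closed span. Then $w\perp\Nc_\Cc$, and $\int w\,d\overline{\beta_l}=g_l$ for $l\in\mathcal J$. Thus
\[
w=\sum_{j\in\mathcal J}b_jw_j,\qquad b_j=\sum_{l\in\mathcal J}\sqrt{\lambda_j/\lambda_l}\,(A^{-1})_{j,l}\,g_l .
\]
The series for $w$ converges in $\Hc$, and by \eqref{F2} also in $H^s(\R^d)$.

The inverse of $A$ inherits the decay \eqref{Adecay}. This is a known phenomenon \cite{Jaff}, with a short proof in our case. The matrix $A(\tau)=(e^{\ii(l-j)\tau}A_{l,j})$ is unitarily equivalent to $A$. By \eqref{Adecay} and Schur's test, it is a smooth function of $\tau$ in operator norm, with derivatives $\lesssim1$. The same is then true of its inverse, whose entries are $e^{\ii(l-j)\tau}(A^{-1})_{l,j}$. Differentiating $M$ times gives $|(A^{-1})_{l,j}|\lesssim\jb{l-j}^{-M}$.

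The ratios $\jb{j}/\jb{l}$ and $\jb{l}/\jb{j}$ are at most $\jb{j-l}$. With \eqref{lambda}, this gives $\jb{j}^{-p/2}|b_j|\lesssim\sum_l\jb{j-l}^{-2}\jb{l}^{-p/2}|g_l|$ for each fixed $p$. By Young's inequality,
\begin{equation}\label{coef}
\sum_{j\in\mathcal J}\jb{j}^{-p}|b_j|^2\lesssim\sum_{j\in\mathcal J}\jb{j}^{-p}|g_j|^2\quad\mbox{for }p\in\{2,d-1\},\qquad\mbox{hence}\quad\sum_{j\in\mathcal J}\jb{j}^{-2}|b_j|\lesssim S(g).
\end{equation}
Together with \eqref{PV}, this proves (b).

{\em Step 5: construction of $\phi$.} Let $\chi=\chi_0(\cdot/h)$, where $\chi_0$ is a fixed smooth function equal to one on $B(0,2)$ and supported in $B(0,3)$. For $|l|<q$, let $p_l(\xb)=((x_1\pm\ii x_2)/r)^{|l|}$, with the sign of $l$, so that $p_l=e^{\ii l\theta}$ on $\Cc$. Define
\[
c_l:=g_l-\int w\,d\overline{\beta_l},\qquad\phi:=\chi\Big(w+\sum_{|l|<q}c_lp_l\Big).
\]
The continuous functions $\phi$ and $u$ have the same Fourier coefficients on $\Cc$, so they agree there. By \eqref{low} and \eqref{coef}, $|c_l|\lesssim S(g)$. Moreover, $|\partial^\alpha(\chi p_l)|\lesssim\gamma h^{-|\alpha|}$.

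For (a), we split $\phi$ into three parts. The polynomial terms have $L_2$-norm $\lesssim\gamma h^{d/2}S(g)$. By \eqref{low}, the boundedly many terms $b_j\chi w_j$ with $|j|\le2\nu+d/2$ have $L_2$-norm $\lesssim h^{d/2}S(g)$. For the sum $\sum'$ over the remaining $j\in\mathcal J$, we use \eqref{F2}, orthogonality, \eqref{lambda}, and \eqref{coef}:
\[
\Big\|\chi\sum\nolimits'b_jw_j\Big\|_{L_2}^2\lesssim\sum\nolimits'|b_j|^2\frac{\|\beta_j\|_{-2s}^2}{\lambda_j^2}\lesssim r^d\sum_j\jb{j}^{1-d}|g_j|^2 .
\]
This proves (a).

For (c), take $\zeta=\sum_{|l|<q}c_l\chi p_l-(1-\chi)w$. Its derivatives obey the stated bound by \eqref{far} and \eqref{coef}. It is supported in a fixed bounded set, since $\kappa$ has bounded support in $\xb$. Use a smooth dyadic partition of unity to split $\zeta$ into one piece on $|\xb|\lesssim h$ and pieces on the annuli $|\xb|\asymp t$, where $t=2h,4h,\ldots$ and $t\lesssim1$. Since $q\ge2\nu$, the piece at scale $t$ equals $\gamma S(g)\Psi_t(\cdot/t)$, with $\Psi_t$ in a bounded subset of $C_c^\infty$. Its $H^s(\R^d)$-norm is therefore $\lesssim\gamma S(g)\,t^{-\nu}$. Summing over the scales gives $\|\phi-w\|_\Hc\lesssim\gamma h^{-\nu}S(g)$.
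\end{proof}

\begin{thebibliography}{99}

\bibitem{binev} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Data assimilation in reduced modeling,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol. 5, pp. 1--29, 2017.

\bibitem{FLSW} S. Foucart, C. Liao, S. Shahrampour, and Y. Wang, ``Learning from non-random data in Hilbert spaces: An optimal recovery perspective,'' arXiv:2006.03706, 2020.

\bibitem{MM} A. A. Melkman and C. A. Micchelli, ``Optimal estimation of linear operators in Hilbert spaces from inaccurate data,'' \emph{SIAM J. Numer. Anal.}, vol. 16, pp. 87--105, 1979.

\bibitem{FL} S. Foucart and C. Liao, ``Optimal recovery from inaccurate data in Hilbert spaces: Regularize, but what of the parameter?'' arXiv:2111.02601, 2021.

\bibitem{LR} T. Liang and A. Rakhlin, ``Just interpolate: Kernel `ridgeless' regression can generalize,'' \emph{Ann. Statist.}, vol. 48, pp. 1329--1347, 2020.

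\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, ``Benign overfitting in linear regression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, pp. 30063--30070, 2020.

\bibitem{RZ} A. Rakhlin and X. Zhai, ``Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon,'' in \emph{Conference on Learning Theory}, 2019, pp. 2595--2623.

\bibitem{Buch} S. Buchholz, ``Kernel interpolation in Sobolev spaces is not consistent in low dimensions,'' in \emph{Conference on Learning Theory}, 2022.

\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart, ``Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension,'' in \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{LZL} Y. Li, H. Zhang, and Q. Lin, ``Kernel interpolation generalizes poorly,'' arXiv:2303.15809, 2023.

\bibitem{Yang} Y. Yang, ``Sobolev norm inconsistency of kernel interpolation,'' arXiv:2504.20617, 2025.

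\bibitem{KSNM} K. Karhadkar, A. Sietsema, D. Needell, and G. Mont\'ufar, ``Harmful overfitting in Sobolev spaces,'' arXiv:2602.00825, 2026.

\bibitem{BBP} D. Beaglehole, M. Belkin, and P. Pandit, ``On the inconsistency of kernel ridgeless regression in fixed dimensions,'' arXiv:2205.13525, 2022.

\bibitem{DGK} L. Devroye, L. Gy\"orfi, and A. Krzy\.zak, ``The Hilbert kernel regression estimate,'' \emph{J. Multivariate Anal.}, vol. 65, pp. 209--227, 1998.

\bibitem{BRT} M. Belkin, A. Rakhlin, and A. B. Tsybakov, ``Does data interpolation contradict statistical optimality?'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem{MZFY} N. Mallinar, A. Zane, S. Frei, and B. Yu, ``Minimum-norm interpolation under covariate shift,'' in \emph{International Conference on Machine Learning}, 2024.

\bibitem{Wend} H. Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

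\bibitem{ALT} R. Arcang\'eli, M. C. L\'opez de Silanes, and J. J. Torrens, ``An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing,'' \emph{Numer. Math.}, vol. 107, pp. 181--211, 2007.

\bibitem{NWW} F. J. Narcowich, J. D. Ward, and H. Wendland, ``Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting,'' \emph{Math. Comp.}, vol. 74, pp. 743--763, 2005.

\bibitem{Stone} C. J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol. 10, pp. 1040--1053, 1982.

\bibitem{DNPPS} R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel, ``Optimal recovery meets minimax estimation,'' arXiv:2502.17671, 2025.

\bibitem{DS} T. Dupont and R. Scott, ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Math. Comp.}, vol. 34, pp. 441--463, 1980.

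\bibitem{JGH} A. Jacot, F. Gabriel, and C. Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{BM} A. Bietti and J. Mairal, ``On the inductive bias of neural tangent kernels,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Nikolskii-type inequalities for shift invariant function spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 134, pp. 3243--3246, 2006.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.

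\bibitem{Jaff} S. Jaffard, ``Propri\'et\'es des matrices `bien localis\'ees' pr\`es de leur diagonale et quelques applications,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 7, pp. 461--476, 1990.

\end{thebibliography}

\end{document}
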